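# Critical extremizers of $\mathbb Z_3$ and the optimal stability constant of the non-Archimedean Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For conjugate exponents $1<p<2<q<\infty$, the nontrivial critical extremizer of the hypercontractive inequality on $\mathbb Z_3$ is the image of a constant under an automorphism of the $3$-regular tree. This places it in a conformally invariant Sobolev inequality with one extremizer for each vertex. We determine the optimal Bianchi–Egnell stability constant of that inequality on the boundary of the $(Q+1)$-regular tree, for all integers $Q\ge2$ and all $2<q<\infty$. It equals
$$
\frac{\cosh \ell}{\sinh(\ell/p)\sinh(\ell/q)}\left(1-\frac{\cosh(\ell/q)\,(\cosh\ell)^{1-2/q}}{\cosh(\ell/p)}\right),\qquad \ell=\tfrac12\log Q,
$$
and it is attained exactly at the nonzero multiples of the sum of two normalized extremizers at adjacent vertices. For every relative distance up to that of these minimizers, we also find the least possible deficit. As consequences, we obtain the optimal stability constants for the fractional Sobolev inequality over non-Archimedean local fields and for the limiting Onofri and logarithmic Sobolev inequalities on the tree boundary.

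## 1. Introduction

### 1.1. Main results

Fix an integer $Q\ge2$ and give $\mathbb Z_{Q+1}$ the uniform probability measure. The noise operator is $T_rf=rf+(1-r)\mathbb Ef$. For $Q=2$ it is the usual dilation operator of $\mathbb Z_3$. Except in Appendix B, we assume
$$
2<q<\infty,\qquad p=q^*=\frac q{q-1},\qquad \theta=1-\frac2q,\qquad \ell=\frac12\log Q .
$$
The largest $r$ for which $\|T_rf\|_q\le\|f\|_p$ holds for all $f$ is
$$
r=\frac{\sinh(2\ell/q)}{\sinh(2\ell/p)},\tag{1.1}
$$
and from now on $r$ denotes this number. The formula appears in the work of Cao, Fan, Han, Qiu and Wang [CFHQW26, Corollaries 1.4 and 1.7]. Its $(p,2)$ and $(2,q)$ forms go back to Latała, Oleszkiewicz and Wolff [LaO00, Ole03, Wol07].

A central discovery of [CFHQW26] is that equality holds on $\mathbb Z_3$ for a non-constant function, the *nontrivial critical extremizer*. For conjugate exponents it is proportional to $(2^{1/p},2^{-1/p},2^{-1/p})$. We ask:

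> *Is this extremizer the image of the constant function under a hidden symmetry? If so, how stable is the inequality that has this symmetry?*

The numbers $(2,\frac12,\frac12)$ are the values of a Poisson kernel of the $3$-regular tree. This leads to the following setting.

Let $\Omega$ be the space of ends of the $(Q+1)$-regular tree, and let $d$ be the graph distance. For vertices $v\ne w$, let $\Omega(v,w)$ be the set of ends reached from $v$ through $w$. The sets $\Omega(v,w)$ with $w\sim v$ are the *branches* at $v$. The probability measure $\nu_v$ gives $\Omega(v,w)$ the mass $(Q+1)^{-1}Q^{1-d(v,w)}$. Fix a root $o$ and put
$$
\nu=\nu_o,\qquad |v|=d(o,v),\qquad P_v=\frac{d\nu_v}{d\nu},\qquad B_v=P_v^{1/q}.
$$
Let $E_0$ be the $\nu$-mean, let $E_k$ be the conditional expectation on the partition $\{\Omega(o,w):|w|=k\}$, and let $\Delta_k=E_k-E_{k-1}$. Define
$$
\mathcal E(u)=|E_0u|^2+\frac1r\sum_{k\ge1}Q^{(k-1)\theta}\|\Delta_ku\|_2^2 .
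$$
The complex functions $u\in L^2(\nu)$ with $\mathcal E(u)<\infty$ form a Hilbert space $\mathcal H$, with inner product $\mathcal E(\cdot,\cdot)$. The Sobolev inequality on $\Omega$ reads
$$
\|u\|_q^2\le\mathcal E(u).\tag{1.2}
$$

We identify functions on $\mathbb Z_{Q+1}$ with functions that are constant on the branches at $o$. For these, (1.2) is the sharp $(2,q)$-hypercontractive inequality.

The value (1.1) is exactly the one that makes (1.2) invariant under a change of root (Lemma 2.1). Hence equality holds on
$$
\mathcal M=\{\zeta B_v:\ \zeta\in\mathbb C,\ v\text{ a vertex}\}.
$$
For $Q=2$ and $v\sim o$, the dual function $B_v^{q-1}=P_v^{1/p}$ is the nontrivial critical extremizer of $\mathbb Z_3$. This answers the first half of the question. The second half is the subject of the paper.

**Definition.** The *optimal stability constant* is
$$
\inf_{u\in\mathcal H\setminus\mathcal M}\frac{\mathcal E(u)-\|u\|_q^2}{\operatorname{dist}(u,\mathcal M)^2},
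$$
where the distance is taken in $\mathcal H$. A function attaining the infimum is a *stability minimizer*.

On $\mathbb R^n$, where the extremizers of all orders were found by Lieb [Lie83], the corresponding constant has been studied extensively.

- Bianchi and Egnell [BE91] proved that it is positive, answering a question of Brezis and Lieb. Chen, Frank and Weth [CFW13] treated fractional orders.
- Dolbeault, Esteban, Figalli, Frank and Loss [DEFFL22] gave explicit lower bounds in the first-order case, with the optimal dependence on $n$.
- König [Kön22] proved that it is smaller than $2-2^{2/q}$, and that it is attained when $n\ge2$. His proof identifies neither its value nor the minimizers.

For martingales and local fields, the Sobolev inequality with an unspecified constant is classical [Wat64, Tai75]; see also [Koc22]. Sharp Hardy inequalities were obtained by Sun [Sun26]. We know of no earlier stability result in this setting.

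Our first main result is the following.

**Theorem 1.1.** *Let $Q\ge2$ be an integer and $2<q<\infty$. Put*
$$
c=c(Q,q)=\frac{\cosh \ell}{\sinh(\ell/p)\sinh(\ell/q)}\left(1-\frac{\cosh(\ell/q)\,(\cosh\ell)^{\theta}}{\cosh(\ell/p)}\right).\tag{1.3}
$$
*Then $0<c<1$, and every $u\in\mathcal H$ satisfies*
$$
\mathcal E(u)-\|u\|_q^2\ \ge\ c\,\operatorname{dist}(u,\mathcal M)^2 .\tag{1.4}
$$
*The constant $c$ is optimal. The stability minimizers are exactly the functions $\zeta(B_v+B_w)$ with $\zeta\ne0$ and $v\sim w$.*

The inequality (1.2) is contained in (1.4) and is not used in the proof.

**Remark.** One has $c(2,4)\approx0.0099$. For fixed $q$, the constant $c(Q,q)$ tends to König's two-bubble value $2-2^{2/q}$ as $Q\to\infty$.

**Remark.** In [CFHQW26], the hypercontractive constant of $\mathbb Z_3$ is conjectured to be explicit only when the exponents are conjugate or one of them equals $2$. Appendix B shows that these are exactly the cases in which the underlying biased two-point inequality has a linear isometric symmetry taking the constant function to a non-constant one.

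Our second result gives the exact modulus of stability near $\mathcal M$. Define
$$
g_t=\Big(1+t,\ 1-\frac tQ,\ \dots,\ 1-\frac tQ\Big),\qquad \tau=\frac{Q(Q^{1/q}-1)}{Q+Q^{1/q}},\qquad \delta(u)=\frac{\operatorname{dist}(u,\mathcal M)^2}{\mathcal E(u)} .
$$
For $Q=2$, the function $g_{2\rho}$ is the function $f_\rho=1+\rho\chi+\rho\overline\chi$ of [CFHQW26]. As $t$ runs over $[0,\tau]$, the function $g_t$ moves from the constant $1$ to a stability minimizer. Along the way, $\delta(g_t)=t^2/(Qr+t^2)$ increases from $0$ to
$$
\delta_*=\frac{\sinh(\ell/p)\sinh(\ell/q)}{\cosh\ell}.
$$

**Theorem 1.2.** *Let $u\in\mathcal H\setminus\{0\}$ satisfy $\delta(u)\le\delta_*$, and choose $t\in[0,\tau]$ with $\delta(g_t)=\delta(u)$. Then*
$$
\frac{\|u\|_q^2}{\mathcal E(u)}\le\frac{\|g_t\|_q^2}{\mathcal E(g_t)}=\frac{Qr}{Qr+t^2}\left(\frac{(1+t)^q+Q(1-t/Q)^q}{Q+1}\right)^{2/q}.
$$
*Equality holds if and only if, for some vertex $v$, a multiple of $u/B_v$ equals $1+t$ on one branch at $v$ and $1-t/Q$ on the others.*

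### 1.2. Local fields

Let $\mathbb K$ be a non-Archimedean local field whose residue field has $\kappa$ elements, with $|\mathbb K^\times|=\kappa^{\mathbb Z}$. Give $\mathbb K^n$ the maximum norm. Normalize Haar measure and the Fourier transform so that the unit ball has volume $1$ and its indicator is its own transform.

For $0<\alpha<n/2$, let $\dot H^\alpha$ be the completion of the locally constant, compactly supported functions for the norm
$$
\|f\|_{\dot H^\alpha}^2=\int|\xi|^{2\alpha}|\widehat f(\xi)|^2\,d\xi .
$$
Put
$$
W_{j,x_0}(x)=\max\big(\kappa^{j/2},|x-x_0|\big)^{2\alpha-n},\qquad j\in\mathbb Z,\ x_0\in\mathbb K^n .
$$

**Corollary 1.3.** *Let $0<\alpha<n/2$, $Q=\kappa^n$ and $q=2n/(n-2\alpha)$. Every $f\in\dot H^\alpha$ satisfies*
$$
\|f\|_{\dot H^\alpha}^2-r(Q+1)^\theta\|f\|_q^2\ \ge\ c(Q,q)\inf_{\zeta,\ x_0,\ j\text{ even}}\|f-\zeta W_{j,x_0}\|_{\dot H^\alpha}^2 .
$$
*Equality holds exactly for the functions $\zeta W_{j,x_0}$ with $j\in\mathbb Z$. Both sides are positive when $j$ is odd and $\zeta\ne0$, so the constant is optimal.*

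Thus the stability minimizers are given by the same formula as the extremizers, at scales halfway between those of the field.

### 1.3. Dual and limiting inequalities

The fractional integral $I=E_0+r\sum_{k\ge1}Q^{-(k-1)\theta}\Delta_k$ extends $T_r$ from $\mathbb Z_{Q+1}$ to $\Omega$. Write $\|f\|_I^2=\int\overline f\,If\,d\nu$.

**Corollary 1.4.** *Every nonzero $f\in L^p(\nu)$ satisfies*
$$
1-\frac{\|f\|_I^2}{\|f\|_p^2}\ \ge\ c\,\inf_{\zeta,v}\frac{\|f-\zeta P_v^{1/p}\|_I^2}{\|f\|_I^2},
$$
*and $c$ is optimal.*

Following Beckner's treatment of the sphere [Bec93], we can also let $q$ tend to either endpoint. Put
$$
\mathcal D(h)=\frac{\sinh2\ell}{4\ell}\sum_{k\ge1}Q^{k-1}\|\Delta_kh\|_2^2,\qquad \operatorname{Ent}(F)=\int F\log\frac F{E_0F}\,d\nu .
$$

**Corollary 1.5.** *For locally constant $h:\Omega\to\mathbb R$ and $u:\Omega\to\mathbb C$,*
$$
\mathcal D(h)+E_0h-\log E_0e^h\ \ge\ c_\infty\inf_v\mathcal D(h-\log P_v),
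$$
$$
2\ell\sum_{k\ge1}\Big(k+\frac2{Q-1}\Big)\|\Delta_ku\|_2^2-\operatorname{Ent}(|u|^2)\ \ge\ c_2\inf_{\zeta,v}\big\|u-\zeta P_v^{1/2}\big\|_2^2 ,
$$
*where*
$$
c_\infty=\frac{2\log\cosh\ell}{\ell\tanh\ell}-1,\qquad c_2=\frac{\cosh\ell}{\sinh^2(\ell/2)}\Big(\ell\tanh\frac\ell2-\log\cosh\ell\Big).
$$
*Both constants are positive and optimal.*

For $Q=2$ one finds $c_\infty=\log_2(3^{12}/2^{19})$.

### 1.4. Outline of the proof of Theorem 1.1

Put
$$
J(u)=\|u\|_q^2-(1-c)\mathcal E(u),\qquad m(u)=\sup_v|\mathcal E(u,B_v)| .
$$
Then (1.4) says that $J(u)\le c\,m(u)^2$. The proof has three parts.

1. **From $\mathcal H$ to a finite subtree.** It is enough to treat nonnegative functions described by a finite subtree.
2. **From a finite subtree to an edge.** We repeatedly average $Q$ sibling leaves, working towards the heaviest leaf. No step decreases $J$, and no step changes $\mathcal E(u,B_v)$ at the surviving vertices.
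3. **The edge.** The remaining problem has one parameter and is settled by the sign of a third derivative.

The difficulty is in the second part. An averaging step must be controlled with the very constant that is optimal for an edge, for all $Q$ and $q$. This is done in Proposition 3.4.

**Organization of the paper.** Section 2 collects the symmetry properties of $\mathcal E$. Section 3 proves the finite-dimensional inequalities, and Section 4 carries out the reduction. The theorems and corollaries are proved in Sections 5–7. The appendices contain an elementary inequality and the classification of the exponents that admit a symmetry.

## 2. Preliminaries

Write $\lambda=1/(Q+1)$, $\bar\lambda=1-\lambda$ and $b=Q^{1/q}$. Then
$$
r=\frac{Q(b^2-1)}{Q^2-b^2},\qquad 1+\tau=b\Big(1-\frac\tau Q\Big),\qquad 0<\tau<b-1<Qr .\tag{2.1}
$$
If $v\sim w$, then $B_w/B_v$ equals $b$ on $\Omega(v,w)$ and $1/b$ on its complement $\Omega(w,v)$.

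### 2.1. Change of root

Let $\mathcal E_v$ be the form defined like $\mathcal E$, with $v$ as the root. The next lemma expresses the unitarity of the complementary series of the tree [FTP83, MZ83]. We include a proof because it shows where (1.1) enters.

**Lemma 2.1.** *For every vertex $v$ and every $u\in L^2(\nu)$,*
$$
\|u\|_q=\|u/B_v\|_{L^q(\nu_v)},\qquad \mathcal E(u)=\mathcal E_v(u/B_v).
$$

*Proof.* The first identity is clear. For the second, we may assume $v\sim o$.

Expand $u=u^0+\sum_wh_w$, where $u^0$ is constant on $\Omega(o,v)$ and on $\Omega(v,o)$. The function $h_w$ is supported on the $Q$ branches at $w$ that point away from the edge $\{o,v\}$, is constant on each of them, and has mean zero. This decomposition is orthogonal for both forms and is preserved by division by $B_v$.

We have $\mathcal E(h_w)=r^{-1}Q^{\theta|w|}\|h_w\|_2^2$. Suppose that $w$ is on the side of $v$. The change of root multiplies the weight by $Q^{-\theta}$, the measure by $Q$, and $|h_w|^2$ by $Q^{-2/q}$. These factors have product $1$. On the other side, all three are inverted.

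If $u^0$ equals $x$ on $\Omega(o,v)$ and $y$ elsewhere, then
$$
(Q+1)^2\mathcal E(u^0)=\Big(1+\frac Qr\Big)|x|^2+\Big(Q^2+\frac Qr\Big)|y|^2+2Q\Big(1-\frac1r\Big)\operatorname{Re}(x\bar y).\tag{2.2}
$$
The change of root replaces $(x,y)$ by $(by,x/b)$. This preserves (2.2) if and only if $b^2(1+Q/r)=Q^2+Q/r$, which is the formula for $r$ in (2.1). ∎

In particular $\mathcal E(B_v)=\|B_v\|_q=1$, and
$$
\phi_u(v):=\mathcal E(u,B_v)=\int\frac u{B_v}\,d\nu_v=\int uP_v^{1/p}\,d\nu,\qquad \operatorname{dist}(u,\mathcal M)^2=\mathcal E(u)-m(u)^2 .\tag{2.3}
$$

### 2.2. The nearest extremizer

**Lemma 2.2.** *The supremum defining $m(u)$ is attained for every $u\in\mathcal H$. If $u=a_1B_v+a_2B_w$ with $v\sim w$ and $a_1\ge a_2\ge0$, then it is attained at $v$.*

*Proof.* By (2.3), $\mathcal E(B_v,B_w)$ is a positive number $\varphi_k$ depending only on $k=d(v,w)$. We have $\varphi_0=1$ and
$$
\varphi_1=\frac{b+Q/b}{Q+1}=\frac{\cosh\theta\ell}{\cosh\ell}<1 .
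$$
The identity $\sum_{w\sim v}B_w=(b+Q/b)B_v$ gives, for $k\ge1$,
$$
\varphi_{k-1}+Q\varphi_{k+1}=(Q+1)\varphi_1\varphi_k<(Q+1)\varphi_k .
$$
By induction $\varphi_k$ decreases, and the recurrence forces its limit to be $0$.

For bounded $u$ we have $|\phi_u(v)|\le\|u\|_\infty\varphi_{|v|}$. Bounded functions are dense in $\mathcal H$, so $\phi_u$ vanishes at infinity for every $u\in\mathcal H$. This proves the first assertion.

For the second, $\phi_u(v)=a_1+a_2\varphi_1$, while $0\le\phi_u\le a_1\varphi_1+a_2$ at every other vertex. ∎

### 2.3. Passing to the modulus

For $K>1$, put
$$
F_K(u)=|E_0u|^2+K\sum_{k\ge1}Q^{(k-1)\theta}\|\Delta_ku\|_2^2=rK\,\mathcal E(u)+(1-rK)|\phi_u(o)|^2 .
$$
Note that $F_{1/r}=\mathcal E$.

**Lemma 2.3.** *For $u\in\mathcal H$ and $K>1$ we have $F_K(|u|)\le F_K(u)$. Equality holds only if $u$ has constant argument.*

*Proof.* Summation by parts gives
$$
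F_K(u)=\|u\|_2^2+\sum_{k\ge0}\omega_k\big(\|u\|_2^2-\|E_ku\|_2^2\big),
$$
where $\omega_0=K-1>0$ and $\omega_k=K(Q^{k\theta}-Q^{(k-1)\theta})>0$ for $k\ge1$. Now use $|E_ku|\le E_k|u|$. Equality requires $|E_0u|=E_0|u|$. ∎

## 3. Inequalities on $\mathbb Z_{Q+1}$

In this section, norms and means refer to the uniform probability measure on $\mathbb Z_{Q+1}=\{0,\dots,Q\}$.

### 3.1. Two-valued functions

The function $g_t$ has mean $1$ and variance $t^2/Q$. Define
$$
R(t)=\frac{\|g_t\|_q^2-1}{t^2/Q}\quad(t\ne0),\qquad R(0)=q-1 .
$$
The next lemma is in the spirit of the two-point analysis of [LaO00].

**Lemma 3.1.** *The function $R$ is strictly increasing on $[-1,\tau]$. Moreover $rR(\tau)=1-c$ and $0<c<1$.*

*Proof.* The variable $x=(1+t)/(1-t/Q)$ increases from $0$ to $b$. Let
$$
N(x)=(\lambda x^q+\bar\lambda)^{2/q}-(\lambda x+\bar\lambda)^2 .
$$
Then $N(1)=N'(1)=0$ and $N''(1)=2(q-1)\lambda\bar\lambda$. By homogeneity,
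$$
R(t)=\frac{N(x)}{\lambda\bar\lambda(x-1)^2}=\frac1{\lambda\bar\lambda}\int_0^1(1-s)N''\big(1+s(x-1)\big)\,ds .
$$
Differentiation gives
$$
N'''(x)=2(q-1)(q-2)\lambda\bar\lambda\,x^{q-3}(\lambda x^q+\bar\lambda)^{2/q-3}(\bar\lambda-\lambda x^q).
$$
This is positive on $(0,b)$, so $R$ is strictly increasing.

Let $w\sim o$ correspond to the coordinate $0$. Then $u=B_o+B_w=(1+1/b)(b,1,\dots,1)$ is a multiple of $g_\tau$. We have
$$
\mathcal E(u)=2(1+\varphi_1),\qquad E_0u=1+\varphi_1,\qquad \|u\|_q^2=\frac{4\cosh^2(\ell/q)}{(\cosh\ell)^{2/q}} .
$$
Therefore
$$
1-rR(\tau)=\frac{\mathcal E(u)-\|u\|_q^2}{\mathcal E(u)-(E_0u)^2}=\frac1{1-\varphi_1}\Big(2-\frac{\|u\|_q^2}{1+\varphi_1}\Big).\tag{3.1}
$$
This equals (1.3), because $1-\varphi_1=2\delta_*$ and $1+\varphi_1=2\cosh(\ell/p)\cosh(\ell/q)/\cosh\ell$.

Since $R(\tau)>0$, we have $c<1$. Finally, the interval $[\ell/q,\ell/p]$ has length $\theta\ell$ and the same midpoint as $[0,\ell]$. Strict concavity of $\tanh$ gives
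$$
\log\frac{\cosh(\ell/p)}{\cosh(\ell/q)}=\int_{\ell/q}^{\ell/p}\tanh s\,ds>\theta\int_0^\ell\tanh s\,ds=\theta\log\cosh\ell .
$$
Hence $c>0$. ∎

### 3.2. Functions bounded from above

We use a quadratic majorant, as in the inequalities of Bennett and Hoeffding [Hoe63].

**Lemma 3.2.** *Let $0<t\le\tau$. If $\mathbb Eh=0$ and $-1\le h\le t$, then*
$$
\|1+h\|_q^2\le1+R(t)\|h\|_2^2 .
$$
*For $h\neq0$, equality forces $1+h$ to be a permutation of $g_t$.*

*Proof.* Assume $V=\|h\|_2^2>0$. Cauchy–Schwarz gives
$$
h_i^2=\Big(\sum_{j\ne i}h_j\Big)^2\le Q\big((Q+1)V-h_i^2\big),
$$
so $h\le\sqrt{QV}$. Put $s=\min(t,\sqrt{QV})$. Then $h\le s$ and $V\ge s^2/Q$.

Let $\Pi(x)=\pi_0+\pi_1x+\pi_2x^2$ interpolate $(1+x)^q$ at $s$, and doubly at $-s/Q$. The third derivative of $(1+x)^q$ is positive. Hence $(1+x)^q\le\Pi(x)$ on $[-1,s]$, with equality only at the two nodes. It follows that
$$
\|1+h\|_q^q\le\pi_0+\pi_2V,\qquad \pi_0\ge1,\qquad \pi_0+\pi_2s^2/Q=\|g_s\|_q^q .
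$$
Thus the convex function $X\mapsto(1+R(s)X)^{q/2}-\pi_0-\pi_2X$ is nonpositive at $0$ and vanishes at $s^2/Q$. It is therefore nonnegative at $V$. Since $R(s)\le R(t)$, the inequality follows.

Equality forces $s=t$ and $h_i\in\{t,-t/Q\}$ for all $i$. As $\mathbb Eh=0$, the value $t$ occurs exactly once. ∎

### 3.3. The averaging inequality

For $x,z\ge0$, put
$$
\Gamma(z,x)=\int_0^1(1-s)\big((1-s)z+sx\big)^{q-2}\,ds .
$$
This function is strictly increasing in each variable. Taylor's formula reads
$$
x^q=z^q+qz^{q-1}(x-z)+q(q-1)(x-z)^2\,\Gamma(z,x).\tag{3.2}
$$
The following lemma is proved in Appendix A.

**Lemma 3.3.** *For all $x,z\ge0$, we have $\Gamma(z,x)\le\Gamma(1,1+\tau)\,(\lambda x^q+\bar\lambda z^q)^\theta$.*

**Proposition 3.4.** *Let $y=(y_0,\dots,y_Q)$ be nonnegative. Let $z$ and $x$ be the mean and the maximum of $y_1,\dots,y_Q$, and put $\bar y=(y_0,z,\dots,z)$. Assume that $y\ne\bar y$ and that one of the following holds:*

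1. *$t=\tau$ and $x\le y_0$;*
2. *$0<t\le\tau$, $z<\|\bar y\|_q$ and $x\le(1+t)\|\bar y\|_q$.*

*Then*
$$
\|y\|_q^2<\|\bar y\|_q^2+R(t)\|y-\bar y\|_2^2 .
$$

*Proof.* Normalize $\|\bar y\|_q=1$. In both cases,
$$
z<1\qquad\text{and}\qquad\Gamma(z,x)\le\Gamma(1,1+t).\tag{3.3}
$$
In case 2 this follows from the monotonicity of $\Gamma$. In case 1 we have $z<x\le y_0$, so $z<1$, and Lemma 3.3 gives $\Gamma(z,x)\le\Gamma(z,y_0)\le\Gamma(1,1+\tau)$.

Put $h=y-\bar y$, $H=x-z>0$ and $\gamma=\min(1,t/H)$. We compare the perturbation $h$ of $\bar y$ with the perturbation $\gamma h$ of the constant $1$. We claim that
$$
\Gamma(z,z+h_i)\le\Gamma(1,1+\gamma h_i)\qquad(1\le i\le Q).\tag{3.4}
$$

If $h_i\le0$ or $\gamma=1$, then (3.4) holds strictly, by monotonicity. Otherwise $\gamma H=t$ and $h_i=\eta H$ with $0<\eta\le1$. Consider
$$
\begin{aligned}
G(\eta)&=\eta^2\big[\Gamma(1,1+\eta t)-\Gamma(z,z+\eta H)\big]\\
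&=\int_0^\eta(\eta-s)\big[(1+st)^{q-2}-(z+sH)^{q-2}\big]\,ds .
\end{aligned}
$$
We have $G(0)=G'(0)=0$ and $G''(0)>0$, and $G''$ changes sign at most once. So $G$ is convex and nonnegative on an initial interval, and concave on the rest of $[0,1]$. Since $G(1)\ge0$ by (3.3), we get $G\ge0$ on $[0,1]$. This proves (3.4).

Now $h_0=0$, $\mathbb Eh=0$, and some $h_i$ is negative. By (3.2) and (3.4),
$$
\|y\|_q^q-1=q(q-1)\,\mathbb E\big[h^2\,\Gamma(z,z+h)\big]<\gamma^{-2}\big(\|1+\gamma h\|_q^q-1\big).
$$
Since $-1\le\gamma h\le t$, Lemma 3.2 applies. Together with convexity and $\gamma\le1$, it bounds the right side by
$$
\gamma^{-2}\Big[\big(1+\gamma^2R(t)\|h\|_2^2\big)^{q/2}-1\Big]\le\big(1+R(t)\|h\|_2^2\big)^{q/2}-1 .\qquad∎
$$

## 4. Parameter reduction: from a finite subtree to $[-1,\tau]$

### 4.1. Averaging at a vertex

Let $u\ge0$ be locally constant. We call $\int_Cu^q\,d\nu$ the *mass* of a set $C$.

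Suppose that $u/B_v$ takes constant values $y_1,\dots,y_Q$ on $Q$ of the branches at $v$. Their masses are $\lambda y_i^q$. Define $y_0\ge0$ so that the remaining branch $C_0$ has mass $\lambda y_0^q$. Let $\bar u$ be obtained from $u$ by replacing $y_1,\dots,y_Q$ with their mean.

The function $(u-\bar u)/B_v$ is a first martingale difference for the root $v$. It is $\mathcal E_v$-orthogonal to every function of finite energy that is constant off $C_0$. Hence Lemma 2.1 gives
$$
\|u\|_q=\|y\|_q,\qquad\|\bar u\|_q=\|\bar y\|_q,\qquad\mathcal E(u)-\mathcal E(\bar u)=r^{-1}\|y-\bar y\|_2^2 .\tag{4.1}
$$
For the same reason, $\phi_{\bar u}(w)=\phi_u(w)$ for $w=v$ and for every vertex $w$ in the direction of $C_0$.

Since $rR(\tau)=1-c$, case 1 of Proposition 3.4 now yields the following.

**Lemma 4.1.** *If $C_0$ has at least the mass of each other branch at $v$, then $J(u)\le J(\bar u)$. Equality holds only if $u=\bar u$.*

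When $v\ne o$ and $C_0$ points towards $o$, this operation is ordinary $\nu$-averaging over $\Omega(o,v)$. Performing it successively at all vertices of depth $j\ge1$ turns $E_{j+1}u$ into $E_ju$.

### 4.2. Pruning towards the heaviest leaf

Call a finite subtree $S$ *full* if it contains an edge and each of its vertices has degree $1$ or $Q+1$ in $S$. A leaf $w$ with neighbor $w'\in S$ has the *cell* $\Omega(w',w)$. The cells partition $\Omega$.

Call $u$ *$S$-simple* if $u/B_v$ is constant on each cell for one, and hence for every, $v\in S$.

**Proposition 4.2.** *If $S$ is full and $u\ge0$ is $S$-simple, then*
$$
J(u)\le c\max_{v\in S}\phi_u(v)^2 .
$$
*Equality forces $u$ to be a multiple of some $B_v$, or of some $B_v+B_w$ with $v\sim w$.*

*Proof.* Assume $u\ne0$, and use induction on the size of $S$.

Suppose first that $S$ is an edge $\{v,w\}$. Name its ends so that $\Omega(v,w)$ carries at most half of the mass. Then $u/B_v=\phi_u(v)g_t$ on the branches at $v$, for some $t\in[-1,\tau]$. By Lemmas 2.1 and 3.1,
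$$
J(u)=\phi_u(v)^2\Big(c-\big(R(\tau)-R(t)\big)\frac{t^2}Q\Big)\le c\,\phi_u(v)^2 .
$$
Equality means $t=0$ or $t=\tau$. These are the two cases in the statement.

Now suppose that $S$ has an internal vertex. Choose a leaf $w_*$ whose cell has the largest mass, and an internal vertex $v$ farthest from $w_*$. The $Q$ neighbors of $v$ that do not lead to $w_*$ are leaves. The remaining branch at $v$ contains the cell of $w_*$, so Lemma 4.1 applies.

Deleting these $Q$ leaves gives a smaller full subtree $S'$. The averaged function $\bar u$ is $S'$-simple, and $\phi_{\bar u}=\phi_u$ on $S'$. By induction,
$$
J(u)\le J(\bar u)\le c\max_{w\in S'}\phi_u(w)^2\le c\max_{w\in S}\phi_u(w)^2 .
$$
Equality forces $u=\bar u$ and equality for $S'$. ∎

## 5. Proof of Theorem 1.1

### 5.1. The inequality and its optimality

Let $u\in\mathcal H$ be nonnegative and let $j\ge1$. The function $E_ju$ is simple for the ball of radius $j$ about $o$. By (2.3), $\phi_{E_ju}=\phi_u$ on that ball. Proposition 4.2 gives
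$$
J(E_ju)\le c\max_{|v|\le j}\phi_u(v)^2\le c\,m(u)^2 .\tag{5.1}
$$
In particular, the martingale $(E_ju)$ is bounded in $L^q$. It therefore converges to $u$ in $L^q$ as well as in $\mathcal H$, and $J(u)\le c\,m(u)^2$.

For complex $u$, apply Lemma 2.3 with root $v$ and $K=R(\tau)>q-1>1$. This gives
$$
(1-c)\mathcal E(|u|)+c\,\phi_{|u|}(v)^2\le(1-c)\mathcal E(u)+c\,|\phi_u(v)|^2\tag{5.2}
$$
for every $v$. So the inequality for $|u|$ implies the one for $u$. By (2.3), this proves (1.4).

Let $u=B_v+B_w$ with $v\sim w$. Lemma 2.2 gives $m(u)=1+\varphi_1$, so $\operatorname{dist}(u,\mathcal M)^2=1-\varphi_1^2>0$. By (3.1), equality holds in (1.4). Thus $c$ is optimal.

### 5.2. The cases of equality

Suppose first that $u\ge0$, $u\ne0$ and $J(u)=c\,m(u)^2$. Since $u\in L^q$, we can choose $k\ge1$ so that every set $\Omega(o,v)$ with $|v|\ge k$ has mass at most $\frac12(E_0u)^q$.

For $j\ge k$, pass from $E_{j+1}u$ to $E_ju$ one vertex at a time. Each intermediate function is a conditional expectation of $u$. By Jensen's inequality, its total mass is at least $(E_0u)^q$, and the set being averaged carries at most half of that. So Lemma 4.1 applies at every step.

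Hence $J(E_{j+1}u)\le J(E_ju)$, strictly unless the two functions agree. If $u\ne E_ku$, then $J(u)<J(E_ku)\le c\,m(u)^2$ by (5.1), a contradiction. Thus $u=E_ku$. By Proposition 4.2, $u$ is a multiple of $B_v$ or of $B_v+B_w$ with $v\sim w$.

Finally, suppose that a complex $u$ gives equality. By (5.2), so does $|u|$. Moreover, (5.2) must be an equality at a vertex where $m(|u|)$ is attained. By Lemma 2.3, $u$ has constant argument. ∎

## 6. The exact modulus of stability: proof of Theorem 1.2

For $0\le t\le\tau$ we have $g_t=a_1B_o+a_2B_w$ with $w\sim o$ and $a_1\ge a_2\ge0$. Lemma 2.2 gives $m(g_t)=1$, and hence $\delta(g_t)=t^2/(Qr+t^2)$. At $t=\tau$ this equals $(1-\varphi_1)/2=\delta_*$.

The case $t=0$ of the theorem is clear, so let $t>0$. By Lemmas 2.1 and 2.2, we may assume that $m(u)=E_0u=1$. Then $\mathcal E(u)=1+t^2/(Qr)$ and $F_{R(t)}(u)=\|g_t\|_q^2$. We must prove
$$
\|u\|_q^2\le F_{R(t)}(u).\tag{6.1}
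$$
By Lemma 2.3 and homogeneity, it suffices to prove (6.1) for $|u|/E_0|u|$. So we may assume
$$
u\ge0,\qquad E_0u=1,\qquad\mathcal E(u)-1\le\frac{t^2}{Qr}.
$$

**A bound on the branch averages.** Let $|v|=k\ge0$, and let $C$ be a branch at $v$ pointing away from $o$. Let $y(C)$ be the $\nu_v$-average of $u/B_v$ over $C$. By Lemma 2.1, $y(C)=\mathcal E(u,\psi)$, where
$$
\psi=B_v\big(1+r((Q+1)\mathbf 1_C-1)\big),\qquad\mathcal E(\psi)=1+Qr,\qquad\mathcal E(1,\psi)=b^{-k}=:\beta .
$$
Apply Cauchy–Schwarz to $u-1$ and $\psi-\beta$. Since $t<Qr$ by (2.1), we obtain
$$
y(C)\le\beta+t\sqrt{1+\frac{1-\beta^2}{Qr}}\le\beta+t+\frac t{Qr}(1-\beta)\le1+t .\tag{6.2}
$$

**Averaging.** For $k\ge1$, pass from $E_{k+1}u$ to $E_ku$ one vertex $v$ at a time. In the notation of Proposition 3.4, we have $\|\bar y\|_q\ge E_0u=1$, and (6.2) gives $x\le1+t$. Applied at the parent of $v$, it also gives $z\le(1+t)/b<1$.

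So case 2 of that proposition applies. By (4.1), the sequence
$$
\|E_ku\|_q^2-F_{R(t)}(E_ku),\qquad k\ge1,
$$
is nonincreasing, and it decreases strictly whenever $E_{k+1}u\ne E_ku$. Its first term is nonpositive by Lemma 3.2, because $E_1u\le1+t$. Letting $k\to\infty$ proves (6.1).

Suppose that equality holds for the original $u$. Lemma 2.3 gives $u\ge0$, and the strict decrease gives $u=E_1u$. By Lemma 3.2, $u$ is a permutation of $g_t$. The converse follows from Lemma 2.1. ∎

## 7. Proofs of the corollaries

### 7.1. Proof of Corollary 1.3

The balls of $\mathbb K^n$ are the vertices of a $(Q+1)$-regular tree with boundary $\mathbb K^n\cup\{\infty\}$. Take the unit ball as the root. For the ball $v$ with center $x_0$ and radius $\rho\in\kappa^{\mathbb Z}$,
$$
d\nu_v=\bar\lambda\rho^n\max(\rho,|x-x_0|)^{-2n}\,dx .
$$
The correspondence $f\leftrightarrow u=f\,(dx/d\nu)^{1/q}$ preserves $L^q$ norms.

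Let $f$ be a Haar function of a ball $v$ of volume $Q^{-k}$. That is, $f$ is supported on $v$, is constant on its $Q$ maximal proper sub-balls, and has integral zero. Then $|\xi|^{2\alpha}=Q^{(k+1)\theta}$ on the support of $\widehat f$. For any $u'\in\mathcal H$, corresponding to $f'$, Lemma 2.1 gives
$$
r(Q+1)^\theta\,\mathcal E(u',u)=Q^{(k+1)\theta}\int f'\overline f\,dx .\tag{7.1}
$$
Thus $\|f\|_{\dot H^\alpha}^2=r(Q+1)^\theta\mathcal E(u)$ on the span of the Haar functions.

This span consists of the test functions with integral zero. Every test function $f$ is the limit of $f-(\int f)\mathbf 1_v/\operatorname{vol}(v)$ as $v\uparrow\mathbb K^n$, both in $\dot H^\alpha$ and in $L^q$. So the identity extends to $\dot H^\alpha$.

The image of $\dot H^\alpha$ is all of $\mathcal H$. Indeed, if $u'$ is orthogonal to it, then (7.1) shows that $f'$ has the same average over every ball. Since $f'\in L^q(\mathbb K^n)$, it vanishes.

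Finally, $B_v$ corresponds to a multiple of $W_{j,x_0}$ with $\kappa^{j/2}=\rho$. For a ball and its parent, we may assume $x_0=0$ and $\rho=1$. The sum of the two extremizers then corresponds to a multiple of
$$
\max(1,|x|)^{2\alpha-n}+b\max(\kappa,|x|)^{2\alpha-n}=(1+b)\,W_{1,0}(x).
$$
The corollary now follows from Theorem 1.1. ∎

### 7.2. Proof of Corollary 1.4

Since $\mathcal H$ embeds in $L^q$, the function $u=If$ is the element of $\mathcal H$ that represents integration against $f$. Thus $\mathcal E(u)=\|f\|_I^2$, and $I(P_v^{1/p})=B_v$ by (2.3).

Hölder's inequality gives $\mathcal E(u)\le\|f\|_p\|u\|_q$. Hence
$$
\frac{\|f\|_I^2}{\|f\|_p^2}\le\frac{\|u\|_q^2}{\mathcal E(u)}\le1-c\,\delta(u).
$$
For $f=1+P_w^{1/p}$ with $w\sim o$, we have $u=B_o+B_w$, and $f$ is proportional to $u^{q-1}$. Both inequalities are then equalities. ∎

### 7.3. Proof of Corollary 1.5

If $u=E_ju$, then (5.1) and (5.2) give
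$$
\mathcal E(u)-\|u\|_q^2\ge c\min_{|v|\le j}\operatorname{dist}(u,\mathbb CB_v)^2 .\tag{7.2}
$$
The minimum is over a finite set that does not depend on $q$, so we may pass to the limit.

As $q\to\infty$, take $u=e^{h/q}$. Since $r^{-1}\sim q\sinh(2\ell)/(2\ell)$,
$$
\frac q2\big(\mathcal E(u)-\|u\|_q^2\big)\to\mathcal D(h)+E_0h-\log E_0e^h .
$$
By (2.3) we have $\phi_u(v)-1=O(1/q)$. Therefore
$$
\frac q2\operatorname{dist}(u,\mathbb CB_v)^2=\frac q2\Big(\mathcal E(u-B_v)-(\phi_u(v)-1)^2\Big)\to\mathcal D(h-\log P_v).
$$
Also $c\to c_\infty$ by (1.3). This proves the first inequality.

As $q\to2$, we have
$$
r^{-1}=1+2\ell\,\frac{Q+1}{Q-1}\,\theta+o(\theta),\qquad\|u\|_q^2=\|u\|_2^2+\theta\operatorname{Ent}(|u|^2)+o(\theta),\qquad \frac c\theta\to c_2 .
$$
Dividing (7.2) by $\theta$ gives the second inequality.

For optimality, take $u=(Q^{1/q},1,\dots,1)$. This is a stability minimizer, so $\mathcal E(u)-\|u\|_q^2\le c\operatorname{dist}(u,\mathbb CB_v)^2$ for *every* $v$. Passing to the limit for each fixed $v$ gives equality for $h=(\log Q,0,\dots,0)$ and for $u=(\sqrt Q,1,\dots,1)$. For these functions the infima are attained at $v=o$ and are positive.

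Finally, strict concavity of $\tanh$ gives $\frac\ell2\tanh\ell<\log\cosh\ell<\ell\tanh\frac\ell2$. So both constants are positive. ∎

## Appendix A. A two-variable inequality

*Proof of Lemma 3.3.* Put $M=1+\tau$ and $\sigma=(1-s)/(1+s\tau)$ for $s\in[0,1]$. By convexity,
$$
\Big(\frac{(1-s)z+sx}{1+s\tau}\Big)^q=\Big(\sigma z+(1-\sigma)\frac xM\Big)^q\le\sigma z^q+(1-\sigma)\frac{x^q}{M^q}.
$$
Let $\langle\cdot\rangle$ be the mean for the probability density $(1-s)(1+s\tau)^{q-2}/\Gamma(1,M)$, and put $\varepsilon=\langle\sigma\rangle$. Since $q\theta=q-2$ and $0<\theta<1$, Jensen's inequality gives
$$
\frac{\Gamma(z,x)}{\Gamma(1,M)}\le\Big(\varepsilon z^q+(1-\varepsilon)\frac{x^q}{M^q}\Big)^\theta .
$$
It therefore suffices to prove
$$
\varepsilon\le\bar\lambda\qquad\text{and}\qquad1-\varepsilon\le\lambda M^q .\tag{A.1}
$$

In the variable $\sigma\in[0,1]$, the density is proportional to $\sigma(1+\sigma\tau)^{-q-1}$. Integrating the derivative of $\sigma^2(1-\sigma)(1+\sigma\tau)^{-q}$ over $[0,1]$ gives
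$$
2-3\varepsilon=\tau\big\langle\sigma\big((q-2)(1-\sigma)+\sigma\big)\big\rangle .
$$
The right side lies between $0$ and $(q-1)\tau\varepsilon$. Hence
$$
\frac2{3+(q-1)\tau}\le\varepsilon\le\frac23\le\bar\lambda .
$$
This proves the first half of (A.1).

By (2.1) and Bernoulli's inequality, $\lambda M^q=\bar\lambda(1-\tau/Q)^q\ge1-\lambda(1+q\tau)$. So the second half follows from
$$
(1+q\tau)\big(3+(q-1)\tau\big)\le2(Q+1).\tag{A.2}
$$

Put $A=q(q-1)\tau^2$. The left side of (A.2) is $3+(4q-1)\tau+A$. Since $q>2$, Taylor's formula gives
$$
1+q\tau+\frac A2\le M^q=Q\Big(1-\frac\tau Q\Big)^q\le Q-q\tau+\frac A{2Q}.
$$
Thus $2(Q+1)\ge4+4q\tau+A-A/Q$, and it remains to check that $A\le QM$.

We have $Q\ge M^q$ and $(q+1)\tau\ge\sqrt A$. Expanding $(1+\tau)^{q+1}$ to third order, and then using the arithmetic-geometric mean inequality, we obtain
$$
QM\ge(1+\tau)^{q+1}\ge\sqrt A+\frac A2+\frac{A^{3/2}}6\ge\Big(\frac12+\frac2{\sqrt6}\Big)A>A .\qquad∎
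$$

## Appendix B. The exponents that admit a hidden symmetry

Here $1<p<q<\infty$ are arbitrary. Consider real functions on two points with masses $\lambda\in(0,\frac12)$ and $1-\lambda$. Let $T$ be the noise operator at the optimal hypercontractive constant $\sigma_{p,q}(\lambda)\in(0,1)$.

**Proposition B.1.** *There are linear isometries $U$ of $L^p$ and $V$ of $L^q$ with $TU=VT$ and $U1$ non-constant if and only if $q=p^*$, $p=2$ or $q=2$.*

*Proof.* Put $Q=(1-\lambda)/\lambda$ and $Y_s(x,y)=(Q^{1/s}y,Q^{-1/s}x)$. The map $Y_s$ is an isometric involution of $L^s$, and its adjoint is $Y_{s^*}$.

Let $s>2$. By [CFHQW26, Theorem 1.6], the number $\rho=\sigma_{s^*,s}(\lambda)$ is given by (1.1) for the exponents $(s^*,s)$. The $TT^*$ identity gives $\sigma_{2,s}(\lambda)=\sigma_{s^*,2}(\lambda)=\sqrt\rho$.

The computation (2.2) is valid for real $Q>1$, and it says that $T_\rho Y_{s^*}=Y_sT_\rho$. Consequently
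$$
Z=T_{\sqrt\rho}\,Y_{s^*}T_{\sqrt\rho}^{-1}=T_{\sqrt\rho}^{-1}\,Y_sT_{\sqrt\rho}
$$
is a self-adjoint involution, and hence an isometry of $L^2$. The pairs $(Y_{s^*},Y_s)$, $(Z,Y_s)$ and $(Y_{s^*},Z)$ settle the three cases.

Conversely, let $p,q\ne2$. By the Banach–Lamperti theorem [Lam58], every isometry of $L^s$ with $s\ne2$ is the identity or $Y_s$, up to signs of the coordinates.

The function $U1$ is an extremizer, and $T$ has strictly positive entries. So $U1$ does not change sign. After replacing $(U,V)$ by $(-U,-V)$ if necessary, we get $U=Y_p$. Then $V1=TU1$ is positive and non-constant, so $V=Y_q$.

Comparing the first coordinates of $TY_p(1,0)$ and $Y_qT(1,0)$ gives $(1-\lambda)Q^{-1/p}=\lambda Q^{1/q}$. This means $q=p^*$. ∎
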